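\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{The cost of truncating the domain in the\\ prediction with expert advice PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
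Prediction with $n$ experts, geometric stopping and the maximum regret payoff leads to a degenerate elliptic equation on $\R^n$. Calder, Drenska and Mosaphir solve it on a domain of size $T$, with the payoff as Dirichlet data, and bound the truncation error by $O(T^{-2}\log^2T)$. We study how far this bound can be improved. The relative error at the origin is at least $e^{-2\sqrt2\,T}$ for every $n$, both for the equation and for their finite difference scheme. For the equation, it is $\exp(-\Theta(T^2/(T+\log n)))$ up to absolute constant factors. The exact decay exponent in $T$ is $2\sqrt2$ for two and three experts, and drops to $7\sqrt2/4$ for four. When $n\to\infty$ and $\sqrt{\log n}\lesssim T\ll\log n$, the relative error is $\erfc((\sqrt2+o(1))T/\sqrt{\log n})$. The results for general $n$ need no description of the optimal strategies, which are unknown for $n\geq6$.
\end{abstract}

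\section{Introduction}

In prediction with expert advice, a player repeatedly picks one of $n$ experts to follow, while an adversary decides which experts are correct. If $x_i$ is the player's regret to expert $i$ when the game ends, the player pays
\[g(x)=\max\{x_1,\dots,x_n\}.\]
Suppose that the game ends with a small probability at each round. Drenska and Kohn \cite{DK} proved that, as this probability tends to zero, the rescaled value converges to the linear growth viscosity solution of
\begin{equation}\label{eq:pde}
u-\frac12\max_{\bv\in\{0,1\}^n}\bv^T\nabla^2u\,\bv=g\quad\text{on }\R^n.
\end{equation}

To compute $u$ on a grid, one has to cut off the domain. Calder, Drenska and Mosaphir \cite{CDM} set $u=g$ once the experts are a distance $T$ apart. This paper concerns the error committed in that step, and in particular lower bounds for it, which tell us how large the computational domain has to be.

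Upper bounds of some kind follow from estimating the chance that \emph{any} strategy reaches the boundary. Lower bounds are harder. The equation is degenerate, so the adversary can freeze the distance between any two experts, and can steer a trailing expert at an exponentially small cost. We have to show that no such evasion works, and to do so without knowing the optimal strategy.

\subsection{Background}\label{sec:background}

The scheme of \cite{CDM} on the grid $h\Z^n$ is
\begin{equation}\label{eq:scheme}
u_h(x)-\frac12\max_{\bv\in\{0,1\}^n}\frac{u_h(x+h\bv)-2u_h(x)+u_h(x-h\bv)}{h^2}=g(x).
\end{equation}
The difference $u_h-g$ is bounded and nonnegative, and $u_h\to u$ locally uniformly \cite[Lemma 2.5 and Theorem 2.14]{CDM}. Both $u_h$ and $u$ are permutation invariant and have the translation property $u(x+s\one)=u(x)+s$, where $\one=(1,\dots,1)$.

Write $R(x)=\max_ix_i-\min_ix_i$. In the original $n$ variables, the full grid and the sector grid of \cite[Section 3]{CDM} discretize the domains
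\[\Omega_T=\{x:|x_i-x_n|<T\text{ for all }i\}\quad\text{and}\quad\Sigma_T=\{x:R(x)<T\},\]
respectively. The localization estimate \cite[Theorem 2.19]{CDM} bounds the interior effect of the boundary data by $O(T^{-2}\log^2T)$. The experiments there use $T=5$ for all $n\leq10$.

Exponential localization estimates are classical for other equations \cite{BDR,KN,GG}. Here the standard barrier $\sum_{i,j}e^{\sqrt2(x_i-x_j)}$ gives the bound $C_ne^{-\sqrt2\,T}$, and we regard this as the benchmark for upper bounds. We know of no earlier lower bound for the truncation error of \eqref{eq:pde}.

The solution $u$ is explicit for $n\leq3$ \cite{GPS,DK}, for $n=4$ \cite{BEZ}, and for $n=5$ \cite{CD5,BEK}. Calder and Drenska \cite{CD6} completed the proof of the conjectures of \cite{CDM} by showing that no rank ordered strategy is globally optimal for $n\geq6$. They also proved that $u\in C^{1,1}$ for every $n$, estimated the effect of removing trailing experts, and showed that
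\begin{equation}\label{eq:u0}
u(0)\sim\sqrt{\pi\log n/8}\quad\text{as }n\to\infty.
\end{equation}
All of these results concern the problem on the whole space.

\subsection{Main results}\label{sec:main}

We treat both truncations at once. Let
\[d(x)=g(x)-x_n\quad\text{and}\quad H_T=\{x:d(x)<T\}.\]

\begin{definition}
A \emph{domain of size $T$} is an open set $D$, invariant under translation along $\one$, with $\Sigma_T\subset D\subset H_T$.
\end{definition}

Both $\Sigma_T$ and $\Omega_T$ are domains of size $T$. Let $u_{D,h}$ solve \eqref{eq:scheme} at the grid points in $D$ and equal $g$ at the others, with $u_{D,h}-g$ bounded. Its continuum counterpart $u_D$ is the value of the limiting game stopped on leaving $D$; see \eqref{eq:value} below. The truncation error and the relative error at the origin are
\[E_D=u-u_D\geq0\quad\text{and}\quad\eps_D=E_D(0)/u(0).\]
Our first result is a pointwise lower bound in which neither $n$ nor $h$ appears.

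\begin{theorem}\label{thm:lower}
Let $n\geq2$ and let $D$ be a domain of size $T$. Then
\begin{equation}\label{eq:lower}
u-u_D\geq(u-g)\,e^{-2\sqrt2\,(T-d)}\quad\text{in }D.
\end{equation}
In particular $\eps_D\geq e^{-2\sqrt2\,T}$. If $T$ is a multiple of $h$, then \eqref{eq:lower} also holds on $D\cap h\Z^n$ with $u_h$ and $u_{D,h}$ in place of $u$ and $u_D$.
\end{theorem}

The exponent $2\sqrt2$ is attained for two and three experts, but not for four. For every $n$, the error decays strictly faster than the benchmark $e^{-\sqrt2\,T}$.

\begin{theorem}\label{thm:fixed}
Fix $n\geq2$ and $x\in\R^n$, and for each $T$ let $D$ be a domain of size $T$.
\begin{enumerate}[\normalfont(i)]
\item We have $\limsup_{T\to\infty}T^{-1}\log E_D(x)\leq-\frac43\sqrt2$.
\item If $n\leq4$, there are $c,C>0$, depending only on $x$, such that
\[ce^{-\gamma_nT}\leq E_D(x)\leq Ce^{-\gamma_nT}\]
for all large $T$, where $\gamma_2=\gamma_3=2\sqrt2$ and $\gamma_4=\frac74\sqrt2$.
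\end{enumerate}
\end{theorem}

When $n$ is large, exponential decay at a rate independent of $n$ begins only once $T$ is of order $\log n$. The next two results describe the joint dependence on $n$ and $T$.

\begin{theorem}\label{thm:uniform}
There are absolute constants $c,C>0$ such that, for all $n\geq2$, all $T>0$ and every domain $D$ of size $T$,
\[c\exp\Big(-\frac{CT^2}{T+\log n}\Big)\leq\eps_D\leq2\exp\Big(-\frac{T^2}{\sqrt2\,T+2\log n}\Big).\]
\end{theorem}

\begin{theorem}\label{thm:erfc}
Let $n\to\infty$, and let $D$ be a domain of size $T=T_n$, where $T=o(\log n)$ and $\liminf T/\sqrt{\log n}>0$. Then
\[\eps_D=\erfc\Big((\sqrt2+o(1))\frac{T}{\sqrt{\log n}}\Big),\quad\text{where }\erfc(s)=\frac2{\sqrt\pi}\int_s^\infty e^{-y^2}\,dy.\]
\end{theorem}

\begin{remark}
By Theorem \ref{thm:uniform}, for $\delta$ below an absolute constant, the domain size that is necessary and sufficient for $\eps_D\leq\delta$ is
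\[T\asymp\log(1/\delta)+\sqrt{\log n\,\log(1/\delta)},\]
with absolute implied constants. For fixed $n$, a truncation error of order $h^2$ therefore calls for $T\asymp\log(1/h)$. To guarantee the same error with the estimate of \cite{CDM}, one would take $T$ of order $h^{-1}\log(1/h)$.
\end{remark}

\begin{remark}
Our lower bounds concern the boundary data $g$ used in \cite{CDM}. Only Theorem \ref{thm:lower} is proved at positive grid spacing. For fixed $n\geq5$ we place the decay rate between $\frac43\sqrt2$ and $2\sqrt2$, but we do not determine it.
\end{remark}

\subsection{Outline}

Section \ref{sec:general} treats an arbitrary number of experts and proves Theorem \ref{thm:lower}, Theorem \ref{thm:fixed}(i), and the upper bound in Theorem \ref{thm:uniform}. Section \ref{sec:few} finds the exact exponents for $n\leq4$. Section \ref{sec:many} treats large $n$ and completes the proofs of Theorems \ref{thm:uniform} and \ref{thm:erfc}.

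\section{Analysis for an arbitrary number of experts}\label{sec:general}

From now on $\kappa=\sqrt2$ and $f=u-g$.

\subsection{The control formulation}\label{sec:control}

A continuous martingale $X$ in $\R^n$ is \emph{admissible} if its covariation is absolutely continuous, with $d\langle X\rangle_t/dt$ in the convex hull of $\{\frac14\sigma\sigma^T:\sigma\in\{\pm1\}^n\}$. Equivalently, on an extension of the probability space,
\begin{equation}\label{eq:sde}
dX_t=\frac12\sum_\sigma\sqrt{\pi_t(\sigma)}\,\sigma\,dW^\sigma_t,
\end{equation}
where $\pi_t$ is an adapted probability vector and the $W^\sigma$ are independent Brownian motions. Here $\sigma$ stands for $2\bv-\one$. Each coordinate of $X$ is a Brownian motion with variance $t/4$.

We may replace some coordinates of an admissible process by fresh Brownian motions of this variance, either independent or all with the same increments. The result is admissible, as one sees by randomizing the corresponding signs of $\sigma$.

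Let $\zeta$ be an independent exponential time with mean one. Then
\begin{equation}\label{eq:value}
u(x)=\max_X\E\,g(X_\zeta),\qquad u_D(x):=\sup_{X,\tau}\E\,g(X_{\zeta\wedge\tau}),
\end{equation}
where $X$ is admissible with $X_0=x$, and $\tau$ is a stopping time no later than the exit time of $X$ from $D$. Clearly $g\leq u_D\leq u$, and $u_D$ increases with $D$. It therefore suffices to prove lower bounds on $E_D$ for $D=H_T$, and upper bounds for $D=\Sigma_T$.

We use the following standard facts of stochastic control and viscosity solutions \cite{ENJ,FS,CIL}. Sub- and supersolutions always have the translation property.
\begin{enumerate}[(P1)]
\item Let $X$ be admissible and $\tau$ a stopping time. Given the past at $\tau$ and the event $\tau<\zeta$, the expectation of $g(y+X_\zeta-X_\tau)$ is at most $u(y)$ for every $y$. If $X$ is optimal for $u$, equality holds at $y=X_\tau$.
\item If $w$ is a Lipschitz viscosity supersolution of \eqref{eq:pde} in $D$ and $w\geq g$ on $\overline D$, then $u_D\leq w$.
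\item If $u_D-g\to0$ uniformly at $\partial D$, then $u_D$ is a continuous viscosity solution in $D$. The comparison principle holds on subdomains that are bounded modulo $\one$.
\end{enumerate}
Since $g$ is subadditive, $0\leq f\leq u(0)$. So (P1) gives, for $X$ optimal from $x$,
\begin{equation}\label{eq:stop}
\E\,g(X_{\zeta\wedge\tau})\geq u(x)-u(0)\,\Prob(\tau<\zeta).
\end{equation}

\subsection{A barrier built from the solution}

Our barrier is the unknown function $u_h-g$ multiplied by an explicit factor. The only information we need about $u_h$ is a Harnack inequality along the directions of the stencil.

Let $f_h=u_h-g$, and define $\rho>1$ by $\rho+\rho^{-1}=2+2h^2$. Since $\cosh(\kappa h)\geq1+h^2$, we have $\rho\leq e^{\kappa h}$. Fix a grid point $x$ and a direction $\bv$, and write $\phi^\pm=\phi(x\pm h\bv)$ for any function $\phi$. The scheme implies
\begin{equation}\label{eq:line}
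f_h^++f_h^-+k\leq(\rho+\rho^{-1})f_h,\quad\text{where }k=g^++g^--2g\geq0.
\end{equation}

\begin{lemma}\label{lem:harnack}
We have $f_h^\pm\geq f_h/\rho$. If $k=h$, then $f_h^+\geq h/(\rho^2-1)$.
\end{lemma}
\begin{proof}
Let $q_j=f_h(x+jh\bv)-\rho^{-j}f_h(x)$ for $j\geq0$. Then $q_0=0$, $\liminf q_j\geq0$, and $q_{j+1}+q_{j-1}\leq(2+2h^2)q_j$. The last inequality excludes a negative minimum, so $q_1\geq0$. The same argument applies to $-\bv$.

If $k=h$, inserting these two bounds into \eqref{eq:line} gives $f_h\geq h/(\rho-\rho^{-1})$. Dividing by $\rho$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T$ be a multiple of $h$. On the grid points with $d\leq T$, set
\[\theta=\rho^{2(d-T)/h}\in(0,1],\qquad F=(1-\theta)f_h,\qquad w_h=g+F.\]
We claim that $w_h$ is a supersolution of \eqref{eq:scheme} where $d<T$. This means that, for every $\bv$,
\begin{equation}\label{eq:claim}
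F^++F^-+k\leq(\rho+\rho^{-1})F.
\end{equation}
Replacing $\bv$ by $\one-\bv$ if necessary, we may assume $v_n=0$, so that $d^\pm-d=g^\pm-g$. We have
\[F^++F^-+k=(1-\theta)(f_h^++f_h^-+k)+\theta\Delta,\]
where
\[\Delta=k+\Big(1-\frac{\theta^+}\theta\Big)f_h^++\Big(1-\frac{\theta^-}\theta\Big)f_h^-.\]
By \eqref{eq:line}, it is enough to show that $\Delta\leq0$. Call $i$ a leader if $x_i=g(x)$. All other coordinates are at most $g(x)-h$, so there are three cases.
\begin{enumerate}[(a)]
\item If $v_i=0$ for every leader, then $g^\pm=g$ and $\Delta=0$.
\item If $v_i=1$ for every leader, then $g^\pm=g\pm h$ and $\Delta=(1-\rho^{-2})(f_h^--\rho^2f_h^+)$. This is nonpositive by two applications of Lemma \ref{lem:harnack}.
\item Otherwise $g^+=g+h$ and $g^-=g$. Then $\Delta=h-(\rho^2-1)f_h^+$, which is nonpositive by the second part of Lemma \ref{lem:harnack}.
\end{enumerate}
This proves \eqref{eq:claim}.

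Let $s$ be the supremum of the bounded function $u_{D,h}-w_h$ over the grid points with $d\leq T$. These include all stencil neighbors of grid points of $D$. Outside $D$ the function is nonpositive. Inside $D$ it is at most $s/(1+h^2)$, by \eqref{eq:scheme} and \eqref{eq:claim}. Hence $s\leq0$, and
\[u_h-u_{D,h}\geq\theta f_h\geq e^{-2\kappa(T-d)}f_h.\]

Now let $h=T/j$ with $j\to\infty$. The functions $w_h$ converge locally uniformly to $w=g+(1-e^{-2\kappa(T-d)})f$. The scheme is monotone and consistent, so $w$ is a viscosity supersolution in $H_T$ \cite{BS}. Property (P2) gives \eqref{eq:lower}.
\end{proof}

\begin{remark}
By \eqref{eq:lower}, $u_D-g\leq2\kappa u(0)(T-d)$. Thus (P3) applies to $H_T$. It also applies to $\Sigma_T$, where symmetry lets us replace $d$ by $R$.
\end{remark}

\subsection{Upper bounds}

We use the exponential weights potential, as in \cite{KKW},
\[\Lambda(x)=\frac1\eta\log\sum_ie^{\eta x_i},\qquad g\leq\Lambda\leq g+\frac{\log n}\eta.\]
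Its gradient is a probability vector, and $0\leq\sigma^T\nabla^2\Lambda\,\sigma\leq\eta$. So for admissible $X$, the process $\Lambda(X)$ has drift in $[0,\eta/8]$ and quadratic variation rate at most $\frac14$.

\begin{lemma}\label{lem:tail}
Let $y>0$.
\begin{enumerate}[\normalfont(i)]
\item Let $Z$ be an It\^o process with drift at most $\eta/8$, where $\eta\geq0$, and quadratic variation rate at most $\frac14$. The probability that $Z$ rises by $y$ before $\zeta$ is at most $\exp(-8y/(\eta+2\kappa))$.
\item For admissible $X$, the probability that $X_i-X_j$ rises by $y$ before $\zeta$ is at most $e^{-\kappa y}$.
\item For admissible $X$ with $X_0=0$,
\[\Prob\Big(\sup_{t\leq\zeta}g(X_t)\geq y\Big)\leq\exp\Big(-\frac{2y^2}{\log n+\kappa y}\Big).\]
\end{enumerate}
Parts {\normalfont(i)} and {\normalfont(ii)} also hold conditionally from any stopping time that precedes $\zeta$.
\end{lemma}
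\begin{proof}
The number $\lambda=8/(\eta+2\kappa)$ is at most $2\kappa$, so $\lambda(\lambda+\eta)\leq8$. Hence $e^{\lambda Z_t-t}$ is a supermartingale, and optional stopping gives (i). For (ii), take $Z=(X_i-X_j)/2$ and $\eta=0$. For (iii), take $Z=\Lambda(X)$ with $\eta=2\log n/y$. This process starts at $y/2$ and has to rise by $y/2$.
\end{proof}

If $X$ starts at $0$ and leaves $\Sigma_T$, then $g(X)$ or $g(-X)$ reaches $T/2$. Since $-X$ is also admissible, Lemma \ref{lem:tail}(iii) and \eqref{eq:stop} prove the upper bound in Theorem \ref{thm:uniform}.

To beat the exponent $\kappa$, we have to modify the optimal strategy. An expert who falls far behind will be made to follow a weighted majority vote \cite{LW} of the experts.

\begin{proof}[Proof of Theorem \ref{thm:fixed}(i)]
Fix $\eta>0$, and put $b=\eta^{-1}\log n$ and $r=2T/3$. Take $T$ so large that $r>R(x)+b$. Let $X$ be optimal from $x$, in the form \eqref{eq:sde}, and let $\tau_j$ be the first time that $\Lambda(X)-X_j=r$. Set $Y_j=X_j$ up to $\tau_j$, and afterwards let
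\[dY_j=\frac12\sum_\sigma\sqrt{\pi_t(\sigma)}\,\sgn\big(\sigma\cdot\nabla\Lambda(X)\big)\,dW^\sigma,\qquad\sgn0=1.\]
Then $Y$ is admissible. Since $|s-\sgn s|\leq1$ for $|s|\leq1$, the process $Z_j=\Lambda(X)-Y_j$ has quadratic variation rate at most $\frac14$ after $\tau_j$. Its drift lies in $[0,\eta/8]$.

Let $\tau$ be the first time $t$ at which some $j$ with $\tau_j\leq t$ satisfies
\begin{equation}\label{eq:bad}
X_j=g(X),\qquad Z_j=0,\qquad\text{or}\qquad Z_j=T.
\end{equation}
Before $\tau$, every $Z_j$ lies in $[0,T)$, so $Y\in\Sigma_T$. Also, no leader of $X$ has been modified, so $g(Y)\geq g(X)$ up to $\tau$. By \eqref{eq:value} and \eqref{eq:stop},
\[E_{\Sigma_T}(x)\leq u(0)\,\Prob(\tau<\zeta).\]

At time $\tau_j$, some $i$ has $X_i-X_j\geq r-b$. Lemma \ref{lem:tail} therefore gives
\[\Prob(\tau_j<\zeta)\leq ne^{-\kappa(r-b-R(x))}.\]
By the same lemma, the conditional probabilities that the three events in \eqref{eq:bad} then occur before $\zeta$ are at most
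\[e^{-\kappa(r-b)},\qquad e^{-2\kappa r},\qquad\text{and}\qquad\exp\Big(-\frac{8T}{3(\eta+2\kappa)}\Big).\]
Summing over $j$, we obtain
\[\limsup_{T\to\infty}\frac1T\log E_{\Sigma_T}(x)\leq-\frac{2\kappa}3-\frac8{3(\eta+2\kappa)}.\]
The right side tends to $-4\kappa/3$ as $\eta\to0$.
\end{proof}

\section{Exact exponents for at most four experts}\label{sec:few}

This section proves Theorem \ref{thm:fixed}(ii). Let $z_1\geq\dots\geq z_n$ be the sorted coordinates of $x$, and let $a_i=z_i-z_{i+1}$. We define
\[L_\bv w=w-\tfrac12\bv^T\nabla^2w\,\bv\quad\text{and}\quad\mu_\bv=L_\bv u-g.\]
For $n\leq4$ the solution $u$ is convex and $C^2$ \cite{DK,BEZ}. Hence $\mu_\bv$ is continuous and $0\leq\mu_\bv\leq f$. It measures the cost of playing $\bv$.

\subsection{Two and three experts}

Here the lower bounds follow from Theorem \ref{thm:lower}. For $n=2$ we have $f=e^{-\kappa a_1}/(2\kappa)$, and solving an ordinary differential equation gives
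\[E_{\Sigma_T}=\frac{e^{-\kappa T}\cosh\kappa a_1}{2\kappa\cosh\kappa T}.\]
For $n=3$ we have $\kappa f=\frac12e^{-\kappa a_1}+\frac16e^{-\kappa(a_1+2a_2)}$ \cite{DK}.

\begin{lemma}\label{lem:three}
For $n=3$, we have $E_{\Sigma_T}\leq8u(0)e^{\kappa(a_1+2a_2-2T)}$ in $\Sigma_T$.
\end{lemma}
\begin{proof}
Let $\Phi=\cosh\kappa(a_1+2a_2)+3\cosh\kappa a_1$. It satisfies $2\Phi_{a_1}=\Phi_{a_2}$ on $\{a_1=0\}$ and $2\Phi_{a_2}=\Phi_{a_1}$ on $\{a_2=0\}$. These say that its normal derivatives vanish on the walls of the sector, so $\Phi$ is a symmetric $C^2$ function of $x$.

If $\bv$ selects only the leader, then $L_\bv\Phi=0$ and $\mu_\bv=0$. Thus $u-2u(0)e^{-2\kappa T}\Phi$ is a subsolution. On $\partial\Sigma_T$ it is at most $g$, because there $2\Phi\geq e^{\kappa(2T-a_1)}$ and $f\leq u(0)e^{-\kappa a_1}$. The comparison principle and the bound $\Phi\leq4e^{\kappa(a_1+2a_2)}$ finish the proof.
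\end{proof}

\subsection{Four experts: the upper bound}

For $n=4$, put
\[\alpha=\kappa a_1,\qquad\beta=\kappa a_3,\qquad S=\frac\kappa2(z_1+z_2-z_3-z_4).\]
Then $\alpha,\beta\geq0$ and $\alpha+\beta\leq2S$. With $P=(\alpha+\beta)/2$ and $Q=(\alpha-\beta)/2$, the solution of Bayraktar, Ekren and Zhang \cite{BEZ} is
\begin{align*}
\kappa f=-\tfrac12\sinh\alpha&+\arctan(e^{-S})\cosh S\cosh P\cosh Q\\
&+\artanh(e^{-S})\sinh S\sinh P\sinh Q.
\end{align*}
Expanding in powers of $e^{-S}$ gives
\begin{equation}\label{eq:series}
\kappa f=\frac12e^{-\alpha}+\sum_{k\geq1\text{ odd}}\frac{e^{-2kS}\cosh\beta}{4k^2-1}-\sum_{k\geq2\text{ even}}\frac{e^{-2kS}\cosh\alpha}{4k^2-1}.
\end{equation}

In this subsection $E=E_{\Sigma_T}$. The set $\{S\leq\kappa T/4\}$ lies inside $\Sigma_T$, since $\kappa R\leq2S$. The exponent $\frac74\kappa$ will arise as $\kappa+\frac34\kappa$, with one term from each of the next two lemmas.

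\begin{lemma}\label{lem:glue}
We have $E\leq Ce^{-\kappa T}$ on $\{S\leq\kappa T/4\}$, where $C$ is absolute.
\end{lemma}
\begin{proof}
Let $\ell=a_1+2a_2+2a_3$, so that $\kappa\ell=2S+\beta\leq4S$. For the three leading experts alone, the value of $\kappa f$ is $\frac12e^{-\alpha}+\frac16e^{-2S+\beta}$. Since $e^{-6S+\beta}\leq e^{-2S-\beta}$, formula \eqref{eq:series} shows that removing the last expert lowers $u$ by at most $Ce^{-\kappa\ell}$.

Now give the fourth expert the same increments as the expert who is initially third. Any three-expert strategy in $\Sigma_{T-a_3}$ then becomes a four-expert strategy in $\Sigma_T$ with the same payoff. Lemma \ref{lem:three}, with $T-a_3$ in place of $T$, gives
\[E\leq C\big(e^{-\kappa\ell}+e^{\kappa(\ell-2T)}\big)\quad\text{on }\overline{\Sigma}_T.\]
In particular $E\leq2Ce^{-\kappa T}$ on $\{\ell=T\}$. We have $\{\ell<T\}\subset\Sigma_T$, and $u$ minus a positive constant is a subsolution. By comparison, the same bound holds on $\{\ell\leq T\}$, which contains $\{S\leq\kappa T/4\}$.
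\end{proof}

\begin{lemma}\label{lem:cube}
If $S(x)\leq\kappa T/4$, then
\[E(x)\leq\frac{\cosh^3S(x)}{\cosh^3(\kappa T/4)}\max_{\{S\leq\kappa T/4\}}E.\]
\end{lemma}
\begin{proof}
Modulo $\one$, we use the coordinates
\[\xi=\frac\kappa2\big(x_1+x_2-x_3-x_4,\ x_1-x_2+x_3-x_4,\ x_1-x_2-x_3+x_4\big).\]
The numbers $|\xi_i|$, in decreasing order, are $S,P,|Q|$. So the sets $\{S\leq s\}$ are cubes. Let $N(s)$ be the maximum of $E$ over the vertices of $\{S\leq s\}$.

For the three ways of splitting the experts into pairs, the operators $L_\bv$ are $1-\partial_{\xi_i}^2$. Let $\mu_i$ be the corresponding costs. The explicit solution satisfies $f_{PP}=f_{QQ}=f$. Hence $\mu_i=0$ unless $|\xi_i|$ is strictly the largest of the three. The restriction of a viscosity supersolution to a line is again a supersolution \cite[Lemma 3.1]{CD6}, so
\[E-E''\leq\mu_i\]
on every segment in $\Sigma_T$ parallel to the $\xi_i$ axis. If $\mu_i=0$ on the segment $|\xi_i|\leq s$, then $E$ is bounded there by $\cosh\xi_i/\cosh s$ times its larger endpoint value. Applying this to the two smaller coordinates of $x$ gives $E(x)\leq N(S(x))$.

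Next, start at a vertex of $\{S\leq s\}$, where $s+\delta\leq\kappa T/4$. Move the coordinates one at a time to $\pm(s+\delta)$. On the first segment, $\mu_i$ is bounded and vanishes except within $\delta$ of the endpoints. The Green's function is at most $\delta$ there, so $\mu_i$ contributes $O(\delta^2)$. On the second and third segments $\mu_i=0$. Therefore
\[N(s)\leq\frac{\cosh^3s}{\cosh^3(s+\delta)}N(s+\delta)+C\delta^2.\]
Iterating and letting $\delta\to0$ shows that $N(s)/\cosh^3s$ is nondecreasing, which proves the lemma.
\end{proof}

The two lemmas give $E(x)\leq C\cosh^3S(x)\,e^{-7\kappa T/4}$ for large $T$.

\subsection{Four experts: the lower bound}

We show that an adversary who wants an error below $e^{-7\kappa T/4}$ cannot afford unequal splits while $S<\kappa T/4$. We first estimate their cost. Let $|\bv|$ denote the number of ones in $\bv$.

\begin{lemma}\label{lem:slack}
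There are absolute constants $c,S_0>0$ such that $\mu_\bv\geq ce^{-4S-\alpha}$ whenever $S\geq S_0$ and $|\bv|$ is odd.
\end{lemma}
\begin{proof}
By complementation, we may assume that $\bv$ selects only the expert of rank $i$. Then $\kappa\mu_\bv$ is obtained by applying $1-A^2$ to \eqref{eq:series}, where
\[A=\pm\partial_\alpha+\tfrac12\partial_S\quad(i=1,2),\qquad A=\pm\partial_\beta-\tfrac12\partial_S\quad(i=3,4).\]
Put $\omega=e^{-4S-\alpha}$. From $\alpha+\beta\leq2S$ we get $e^{-6S+\beta}\leq\omega\leq e^{-2S-\beta}$. In all cases the terms with $k$ even contribute nonnegative amounts. For $S\geq1$, the terms with odd $k\geq5$ contribute $O(e^{-4S}\omega)$ in total.

Let $i\in\{1,2\}$. The term $\frac12e^{-\alpha}$ and the term $k=1$ contribute zero. The terms $k=2$ and $k=3$ contribute
\[\tfrac4{15}e^{-4S\mp\alpha}-\tfrac8{35}e^{-6S}\cosh\beta\geq\tfrac4{105}\,\omega.\]

Let $i\in\{3,4\}$. The term $\frac12e^{-\alpha}$ and the term $k=1$ contribute
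\[\tfrac12e^{-\alpha}-\tfrac12e^{-2S\pm\beta}+\tfrac16e^{-2S\mp\beta}\geq\tfrac16\,\omega.\]
The terms $k=2$ and $k=3$ contribute
\[\tfrac15e^{-4S}\cosh\alpha-\tfrac1{70}e^{-6S}\big(15e^{\pm\beta}+3e^{\mp\beta}\big)\geq\big(\tfrac15-\tfrac9{35}\big)\omega.\]
The sum is at least $\frac{23}{210}\omega$. Taking $S_0$ large completes the proof.
\end{proof}

\begin{proposition}
For $n=4$ and each $x$, there is $c>0$ such that $E_{H_T}(x)\geq ce^{-7\kappa T/4}$ for all large $T$.
\end{proposition}
\begin{proof}
Let $\bar x$ be the mean of the coordinates, and let $y=2\kappa(\bar x-x_4)$. This is a linear function of the unsorted coordinates, and
\[y\leq2\kappa(\bar x-z_4)=S+\beta\leq3S.\]
With $y_0=3S_0$, define
\[\Psi(y)=\begin{cases}e^{2(y-y_0)},&y\leq y_0,\\ \cosh(y-y_0)+2\sinh(y-y_0),&y\geq y_0.\end{cases}\]
This function is positive, convex and locally $C^{1,1}$, and $\Psi\leq2e^y$. We compare $u_{H_T}$ with
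\[w=u-\delta\Psi(y),\qquad\delta=c_0e^{-7\kappa T/4},\]
on the set $O=\{S<\kappa T/4\}$. Here $c_0$ is a small absolute constant.

We first check that $w$ is a supersolution, that is, $\delta L_\bv\Psi\leq\mu_\bv$ for all $\bv$. The derivative of $y$ along $\bv$ has absolute value $\kappa$ if $|\bv|=2$, and at least $\kappa/2$ if $|\bv|$ is odd. So $L_\bv\Psi\leq0$ if $|\bv|=2$, and also if $|\bv|$ is odd and $y<y_0$.

In the remaining cases we have $\mu_\bv\geq ce^{-4S-\alpha}$. For $|\bv|$ odd and $y\geq y_0$, this is Lemma \ref{lem:slack}. For $\bv\in\{0,\one\}$, it follows from
\begin{equation}\label{eq:two}
\mu_\bv=f\geq\frac{e^{-\alpha}}{2\kappa},
\end{equation}
which holds because $u$ is at least the value for the two leading experts. In these cases $L_\bv\Psi\leq\Psi\leq2e^{S+\beta}$, and so
\[\frac{\delta L_\bv\Psi}{\mu_\bv}\leq C\delta e^{5S+\alpha+\beta}\leq C\delta e^{7S}\leq Cc_0\leq1\quad\text{in }O.\]
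These inequalities hold almost everywhere, which suffices since $w$ is locally $C^{1,1}$.

Next we check the boundary values. We have $2\kappa d-\alpha=y+S$. On $\partial O$, Theorem \ref{thm:lower} and \eqref{eq:two} therefore give
\[E_{H_T}\geq\frac1{2\kappa}e^{y+S-2\kappa T}=\frac1{2\kappa}e^ye^{-7\kappa T/4}\geq\delta\Psi(y).\]
By comparison, $E_{H_T}\geq\delta\Psi(y)$ throughout $O$. Since $\Psi>0$, the proposition follows.
\end{proof}

This completes the proof of Theorem \ref{thm:fixed}.

\section{A large number of experts}\label{sec:many}

For large $n$, independent experts form an asymptotically optimal strategy. This fact alone is too coarse here, because the truncation error can be much smaller than the known error in that approximation. We instead modify the unknown optimal strategies of the two games.

\subsection{Improving a confined strategy}

Given a strategy in the truncated game, we release a small fraction of the experts and let them move independently. Let $M_m$ be the expected maximum of $m$ independent standard normal variables. Recall that $M_m^2\sim2\log m$.

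\begin{lemma}\label{lem:release}
For $2\leq m\leq n-1$,
\[E_{H_T}(0)\geq\int_T^\infty e^{-4y^2/M_m^2}\,dy-\frac{mT}{n-1}.\]
\end{lemma}
\begin{proof}
Let $(X,\tau)$ be a competitor for $u_{H_T}(0)$ in \eqref{eq:value}. Let $Z=X$ up to $\tau$, and afterwards give all coordinates of $Z$ the same Brownian increments. Then $Z$ is admissible, $\E g(Z_\zeta)=\E g(X_{\zeta\wedge\tau})$, and $g(Z)\leq Z_n+T$ at all times.

Call the smallest index attaining $g(Z_\zeta)$ the winner. By averaging, there is a set $J\subset\{1,\dots,n-1\}$ of size $m$ that contains the winner with probability at most $m/(n-1)$. Let $A=\max_{i\notin J}Z_i(\zeta)$. Since $n\notin J$,
\[g(Z_\zeta)-T\leq A\leq Z_n(\zeta)+T.\]
Moreover $A=g(Z_\zeta)$ unless the winner is in $J$. Hence
\[\E A\geq\E g(Z_\zeta)-\frac{mT}{n-1}.\]

Replace the coordinates in $J$ by independent Brownian motions with variance $t/4$, and let $G$ be their maximum at time $\zeta$. The new process is admissible, so
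\[u(0)\geq\E A+\E(G-A)^+\geq\E A+\E\big(G-Z_n(\zeta)-T\big)^+.\]
Given $\zeta$, the variable $G-Z_n(\zeta)$ has mean $\frac12\sqrt\zeta M_m$. By Jensen's inequality, the last term is at least
\[\E\big(\tfrac12\sqrt\zeta M_m-T\big)^+=\int_T^\infty e^{-4y^2/M_m^2}\,dy.\]
Taking the supremum over $(X,\tau)$ finishes the proof.
\end{proof}

\subsection{Confining an optimal strategy}

In the other direction, we tie together the experts who fall below a level $-r$, so that almost all of the width $T$ is left for the leaders. Optimality implies that these experts rarely win.

\begin{lemma}\label{lem:confine}
For $0<2r<T$,
\[E_{\Sigma_T}(0)\leq\int_{T-2r}^\infty\exp\Big(-\frac{2y^2}{\log n+\kappa y}\Big)dy+T(3+\log n)e^{-\kappa r}.\]
\end{lemma}
\begin{proof}
Let $X$ be optimal from $0$. Let $I$ be the smallest index attaining $g(X_\zeta)$, and let $\tau_j$ be the first time that $X_j=-r$. We claim that
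\begin{equation}\label{eq:winner}
\Prob(\tau_I<\zeta)\leq(1+\log n)e^{-2\kappa r}.
\end{equation}

Condition on the past at $\tau_j$ and on $\tau_j<\zeta$, and let $q$ be the conditional law of $I$. By (P1),
\[u(y)\geq u(X_{\tau_j})+q\cdot(y-X_{\tau_j})\quad\text{for all }y.\]
Since $u$ is $C^1$ \cite[Lemma 2.3]{CD6}, we get $q=\nabla u(X_{\tau_j})$. This is a form of the probability matching of \cite{GPS}.

As $u$ is convex and symmetric, $x_i\geq x_j$ implies $u_{x_i}(x)\geq u_{x_j}(x)$. Suppose $j$ is the $k$th expert to reach $-r$, with ties ordered by index. At least $n-k+1$ coordinates are then at or above $-r$, so $q_j\leq1/(n-k+1)$. If $K$ experts reach $-r$ before $\zeta$, it follows that
\[\Prob(\tau_I<\zeta)\leq\E\sum_{k=1}^K\frac1{n-k+1}\leq\frac{\E K}n(1+\log n).\]
The last step uses that the summands increase with $k$. Lemma \ref{lem:tail}(i) gives $\E K\leq ne^{-2\kappa r}$, which proves \eqref{eq:winner}.

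Let $W$ be an independent standard Brownian motion. Set $Y_j=X_j$ up to $\tau_j$, and $Y_j(t)=-r+\frac12(W_t-W_{\tau_j})$ afterwards. Then $Y$ is admissible. Let $\tau$ be the first time that $g(Y)=T-2r$ or $|W|=r$. Before $\tau$, all coordinates of $Y$ lie in $(-2r,T-2r)$, so $Y\in\Sigma_T$.

Suppose that $\tau_I\geq\zeta$ and that $|W|<r$ up to time $\zeta$. If $\tau\geq\zeta$, then $g(Y_\zeta)\geq g(X_\zeta)$. If $\tau<\zeta$, then $g(Y_\tau)=T-2r$. In both cases
\[g(Y_{\zeta\wedge\tau})\geq\min\{g(X_\zeta),T-2r\}.\]
On the complementary event, this inequality fails by at most $T$. That event has probability at most $(3+\log n)e^{-\kappa r}$, by \eqref{eq:winner} and Lemma \ref{lem:tail}(i). Therefore
\[E_{\Sigma_T}(0)\leq\E\big(g(X_\zeta)-T+2r\big)^++T(3+\log n)e^{-\kappa r}.\]
Lemma \ref{lem:tail}(iii) bounds the first term by the stated integral.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:uniform} and \ref{thm:erfc}}

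Write $L=\log n$.

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Only the lower bound remains. If $T\geq L/8$, then $T\leq9T^2/(T+L)$, and Theorem \ref{thm:lower} suffices. It also suffices when $n$ is below any fixed constant, since $T\leq T^2/(T+L)+L$.

So let $n$ be large and $T<L/8$. Take $m=\lfloor\sqrt n\rfloor$, so that $M_m^2\geq L/2$. Integrating only over $[T,T+M_m]$, we see that the integral in Lemma \ref{lem:release} is at least
\[M_me^{-8-8T^2/M_m^2}\geq c\sqrt L\,e^{-16T^2/L}\geq c\sqrt L\,n^{-1/4}.\]
The subtracted term is at most $Ln^{-1/2}$, which is less than half of this for large $n$. By \eqref{eq:u0},
\[\eps_D\geq ce^{-16T^2/L}\geq ce^{-18T^2/(T+L)}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erfc}]
Let $\theta=T/\sqrt L$, and fix a small $\delta>0$. By assumption $\theta$ is bounded below and $\theta^2=o(T)$, while $T=o(L)$. Hence, for any fixed $c,C>0$,
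\begin{equation}\label{eq:negligible}
L^Ce^{-cT}=o\big(\erfc(C\theta)\big).
\end{equation}

Apply Lemma \ref{lem:release} with $m=\lfloor n^{1-\delta}\rfloor$. The integral equals $\frac{\sqrt\pi}4M_m\erfc(2T/M_m)$, where $M_m^2\sim2(1-\delta)L$. The subtracted term is $O(Te^{-\delta L})$, which is negligible by \eqref{eq:negligible}. Dividing by \eqref{eq:u0}, we find for large $n$ that
\[\eps_D\geq(1-\delta)\erfc\big((1+\delta)\sqrt2\,\theta\big).\]

Now apply Lemma \ref{lem:confine} with $r=\delta T$. For $y\leq\delta L/\kappa$, the integrand is at most $\exp(-2y^2/((1+\delta)L))$. The range $y>\delta L/\kappa$ contributes $O(e^{-cL})$, with $c$ depending on $\delta$. This contribution and the last term of the lemma are negligible by \eqref{eq:negligible}. Hence, for large $n$,
\[\eps_D\leq(1+\delta)\erfc\big((1-3\delta)\sqrt2\,\theta\big).\]

On $[0,\infty)$ we have $(\log\erfc)'\leq-1$. Since $\theta$ is bounded below, the factors $1\pm\delta$ can be absorbed by changing the arguments by a relative amount $O(\delta)$. As $\delta$ is arbitrary, the theorem follows.
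\end{proof}

\section{Conclusion and future work}

With the payoff as boundary data, the truncation error of the prediction PDE decays exponentially in $T$, and never at a rate above $2\sqrt2$. We found the exact rate for $n\leq4$. We also found, up to absolute constants and for all $n$, the domain size needed for a given small relative error at the origin.

It remains to determine the rate for fixed $n\geq5$. The four-expert case shows that it depends on the cost of suboptimal strategies as well as on the optimal ones. For $n=5$, the formulas of \cite{CD5,BEK} may make these costs accessible. The sharp constants in the regime $T\asymp\log n$ are also open, as is the corresponding theory for the finite horizon problem.

\end{document}
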